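# The Price of Nonsmoothness in Bandits with Non-Cumulative Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which a policy is scored by a function $U$ of the empirical distribution of its $T$ rewards, and is compared with the best adaptive policy that knows the $K$ arms. Cassel, Mannor and Zeevi proved normalized regret $O(\log T/T)$ when $U$ is smooth and the best arm is separated by a linear gap, and $\tilde O(T^{-1/2})$ without smoothness. They left lower bounds open. We show that for Lipschitz criteria with a linear gap, the minimax regret lies strictly between these rates and has order $K^{1/3}T^{-2/3}$. The lower bound in $T$ already holds for one monotone, piecewise linear criterion on two arms. To improve on $T^{-1/2}$, a policy must know the horizon and deliberately pull arms that it knows to be inferior. More generally, for $K$ up to a power of $T$, we determine the minimax regret up to constant factors for stable, Lipschitz and smooth criteria, and for gaps of every polynomial order.

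## 1 Introduction

Suppose that a decision maker collects $T$ rewards from $K$ arms and is paid $U(\hat F_T)$, where $\hat F_T$ is the empirical distribution of those rewards. Cassel, Mannor and Zeevi (2023), henceforth CMZ, developed a general theory of such criteria. Their benchmark is the *finite horizon oracle*, which knows the arm distributions and may react to the rewards it has received. Regret is normalized, so the classical logarithmic rate reads $\log T/T$.

CMZ analyze an optimistic policy, $U$-UCB, under three hypotheses. *Stability* is a Lipschitz-type bound at the mixtures of the arms. *Smoothness* is a second order expansion at those mixtures. A *linear gap* says that $U$ falls linearly as a mixture moves away from the best arm. Together they give regret $O(K^2\log(KT)/T)$. With stability and separated arms alone, the bound is $O(K\sqrt{\log(KT)/T})$.

**Main research questions.** What does it cost to drop smoothness, or to weaken the gap? When the best arm is well separated, $O(K\log T)$ pulls identify it, so one might expect the slower rate to be an artifact of the analysis. If it is not, is optimism still the right principle?

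**Main contributions of this paper.** Say that the gap has order $\kappa\ge1$ if putting weight $\varepsilon$ on inferior arms costs at least a constant times $\varepsilon^\kappa$. We prove that the minimax regret has the following orders.

| Criterion | $1\le\kappa\le2$ | $\kappa>2$ |
|---|---|---|
| Stable | $T^{-1/2}$ | $T^{-1/2}$ |
| Lipschitz | $\min\{K^{1/3}T^{-\frac{\kappa+1}{3\kappa}},\,T^{-1/2}\}$ | $T^{-1/2}$ |
| Smooth | $K\log T/T$ | $K\log T/T+T^{-\frac{\kappa}{2\kappa-2}}$ |

*Table 1. Minimax regret, up to constant factors, for $2\le K\le T^{1/(2\kappa)}/\log^2T$.*

The main entry is the Lipschitz one. With a linear gap it equals $K^{1/3}T^{-2/3}$, or $(KT)^{1/3}$ on the cumulative scale, although every inferior arm is worse by a constant. It is attained by a new policy, whereas $U$-UCB and all other horizon-free policies can be held to $T^{-1/2}$. The last row shows that the logarithmic rate of CMZ extends to quadratic gaps and to no higher order. It also confirms their conjecture that the factor $K^2\log K$ can be reduced to $K$.

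**Previous works on non-cumulative criteria and adaptive benchmarks.** Sani et al. (2012) and Vakili and Zhao (2016) study the empirical mean-variance, which is smooth. The latter prove a normalized $T^{-1/3}$ lower bound using gaps that vanish with $T$. Agrawal and Devanur (2014) obtain $\tilde O(T^{-1/2})$ regret for concave Lipschitz objectives. Berthet and Perchet (2017) obtain fast rates for smooth functions of the pull frequencies, including those optimized at a vertex. Tatlı et al. (2025) and Carrasco and Cholaquidis (2026) learn optimal mixtures for distortion criteria and concave criteria. These last four works compare with a fixed mixture, a benchmark that does not react to realized rewards. For general nonsmooth criteria and the finite horizon oracle, we know of no earlier rate faster than $T^{-1/2}$, and of no polynomial lower bound under constant gaps.

We borrow two ideas. Re-optimizing once near the end of the horizon, and comparing with a hindsight optimum, comes from revenue management with known demand (Reiman and Wang, 2008; Bumpensanti and Wang, 2020). The exponent $2/3$ that arises when information has to be bought is familiar from partial monitoring (Cesa-Bianchi et al., 2006). Here it applies to a correction of about $\sqrt T$ pulls, whose size is set by the noise of the best arm.

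**Organization.** Section 2 gives an example, Section 3 the model and Section 4 the results. Sections 5–7 discuss their scope. The body contains sketches, and the appendices contain complete proofs.

## 2 A Motivating Example

Let rewards lie in $[0,1]$ and be graded by the more favorable of two rules. The first is the average of the best half of the rewards. The second is $1/2$ plus the fraction of perfect rewards. Thus

$$U(F)=\max\Big\{\int_0^1\min\{1,2(1-F(x))\}\,dx,\ \ \tfrac12+F(\{1\})\Big\}.\tag{1}$$

This criterion respects stochastic dominance and is 2-Lipschitz in the supremum norm of distribution functions. It is piecewise linear on any finite support.

Arm 1 is a fair coin on $\{0,1\}$. Arm 2 pays $\frac34\pm\frac18$ with probabilities $\frac{1\pm\theta}2$, where $|\theta|\le\frac14$. Arm 1 has value 1, and a mixture with weight $\varepsilon$ on arm 2 has value at most $1-\varepsilon/16$ (Appendix D). So arm 1 is best, with a linear gap.

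Nevertheless, the oracle has a use for arm 2. For even $T$, it can pull arm 1 until $T/2$ zeros have appeared and then switch. With constant probability this gives order $\sqrt T$ pulls to arm 2. Compared with never switching, the expected score changes by a multiple of $\theta/\sqrt T$. A learner therefore needs the sign of $\theta$. Finding it takes about $\theta^{-2}$ pulls, which are wasted if the sign is negative. The two costs balance at $|\theta|\approx T^{-1/6}$.

**Proposition 1.** *In this example, for some $c>0$ and all large even $T$:*

1. *Every policy has regret at least $cT^{-2/3}$ for one of the two values $\theta=\pm T^{-1/6}/4$.*
2. *For $\theta=1/4$, every policy $\pi$ that is not given the horizon satisfies $R_\pi(T)+R_\pi(2T)\ge cT^{-1/2}$, even if it knows $\theta$.*

Theorem 2 will show that $T^{-2/3}$ is attainable, here and for every other Lipschitz criterion with a linear gap.

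## 3 Problem Formulation

**Model and policies.** Arm $i$ carries an i.i.d. sequence with law $F^{(i)}$, and its $j$th pull reveals the $j$th term. The sequences are independent. Write $\hat F^{(i)}_j$ for the empirical distribution of the first $j$ terms. Policies are non-anticipating and may randomize. At time $T$, a policy $\pi$ has pull counts $\tau=(\tau_1,\dots,\tau_K)$ and empirical reward distribution $\hat F^\pi_T$. For $p$ in the simplex, let $F_p=\sum_ip_iF^{(i)}$, and let $\mathcal D^\Delta$ be the set of these mixtures.

**Oracle and regret.** A criterion $U$ comes with a seminormed space $(L,\|\cdot\|)$ and a convex set $\mathcal D\subset L$ of distributions, which contains the arms and their empirical distributions. As in CMZ, the quantities below are assumed measurable. The regret is

$$R_\pi(T)=\sup_{\pi'}\mathbf E\,U(\hat F^{\pi'}_T)-\mathbf E\,U(\hat F^\pi_T).$$

**Assumptions.** Fix $\kappa\ge1$. A single constant $A\ge2$ bounds all the remaining parameters.

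**Assumption 1 (Concentration).** For all arms $i,i'$, all $j\ge1$ and all $x>0$,
$$\|F^{(i)}-F^{(i')}\|\le A,\qquad \mathbb P\big(\|\hat F_j^{(i)}-F^{(i)}\|\ge x\big)\le2e^{-jx^2/A}.$$

**Assumption 2 (Gap of order $\kappa$).** For some arm $i^*$ and all $p$,
$$U(F_p)\le U(F^{(i^*)})-(1-p_{i^*})^\kappa/A.$$

In particular, every other arm is worse by at least $1/A$. For $\kappa=1$, Assumption 2 implies the linear gap of CMZ, which has $\|F_p-F^{(i^*)}\|$ in place of $1-p_{i^*}$. The two are equivalent when $F^{(i^*)}$ is bounded away from the mixtures of the other arms, as it is in all our lower bounds.

**Definition 1 (Regularity).** The criterion is:

- *stable* if $|U(G)-U(F)|\le A(\|G-F\|+\|G-F\|^A)$ for all $F\in\mathcal D^\Delta$ and $G\in\mathcal D$;
- *Lipschitz* if $|U(G)-U(F)|\le A\|G-F\|$ for all $F,G\in\mathcal D$;
- *smooth* if it is stable and each $F\in\mathcal D^\Delta$ has a bounded linear functional $\partial U(F)$ such that $|U(G)-U(F)-\partial U(F)(G-F)|\le A\|G-F\|^2$ for all $G\in L$.

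The first and third notions are those of CMZ. The second asks for a linear modulus at every distribution, including those that are not mixtures of the given arms.

For each of the three classes, the *minimax regret* is $\sup_U\inf_\pi\sup_\nu R_\pi(T)$. Here $\nu$ ranges over the $K$-armed instances for which the assumptions and the regularity condition hold. Thus the learner knows the criterion, the horizon and the constants, but not the arms.

Throughout, $c,C>0$ depend only on $A$ and $\kappa$, and $C_r$ may also depend on $r$. We assume that $T\ge T_0(A,\kappa)$ and

$$2\le K\le T^{1/(2\kappa)}/\log^2T.\tag{2}$$

## 4 Main Results

**Theorem (Informal).** *Optimism is minimax optimal for the stable class and for the smooth class. For the Lipschitz class, correcting the realized rewards near the end of the horizon can be polynomially better, and no policy improves on the better of these two approaches.*

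### 4.1 Insights From the Hindsight Oracle

Label the best arm 1 and put $U^*=U(F^{(1)})$. An *allocation* is a vector $n$ of $K$ nonnegative integers with sum $T$. Let $Z_i(j)=j(\hat F_j^{(i)}-F^{(i)})$, with $Z_i(0)=0$, and define

$$H(n)=F_{n/T}+\frac1T\sum_iZ_i(n_i),\qquad \Xi(n)=\|H(n)-F_{n/T}\|,\qquad N(n)=T-n_1.$$

Every policy satisfies $\hat F_T^\pi=H(\tau)$. The hindsight value $\max_nU(H(n))$ therefore bounds the oracle's score. The natural unit for $N(n)$ is

$$M=T^{1-1/(2\kappa)}.$$

Indeed, with $x(n)=N(n)/M$, Assumption 2 reads

$$\sqrt T\,\big(U(F_{n/T})-U^*\big)\le-x(n)^\kappa/A.\tag{3}$$

So fluctuations of size $T^{-1/2}$ can justify about $M$ inferior pulls. The next lemma controls the fluctuations for all allocations at once.

**Lemma 1 (Uniform fluctuation bounds).** *Let $W_i(\lambda)=\sup_{j\ge0}(\|Z_i(j)\|-\lambda j)$. For $r\ge1$ and $\lambda,u,t>0$:*

*(a) $\mathbf E\max_{j\le t}\|Z_i(j)\|^r\le C_rt^{r/2}$ and $\mathbb P(W_i(\lambda)>u)\le Ce^{-c\lambda u}$. In particular, $\mathbf EW_i(\lambda)^r\le C_r\lambda^{-r}$.*

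*(b) $\mathbf E\max_n\Xi(n)^r\le C_r(K/T)^{r/2}$.*

*(c) There is a random variable $\xi\ge2T^{-1/2}\max_{j\le T}\|Z_1(j)\|$, with $\mathbf E\xi^r\le C_r$, such that $\sqrt T\,\Xi(n)\le\xi+x(n)/(4A^2)$ for all $n$.*

Part (b) is what replaces $K^2\log(KT)$ by $K$ in the horizon gap bounds of CMZ.

### 4.2 Learning Algorithms

We use one fact about $U$-UCB, established by CMZ in the proof of their Theorem 2. If $U$ is stable, Assumption 1 holds, and arm $i$ is worse than the best arm by at least $1/A$, then $U$-UCB with exploration parameter 3 has $\mathbf E\tau_i\le C\log T$.

**Theorem 1 ($U$-UCB regret).** *Let Assumptions 1 and 2 hold. If $U$ is stable, the regret of $U$-UCB is at most $CT^{-1/2}$. If $U$ is smooth, it is at most $CK\log T/T$ for $\kappa\le2$, and at most $C(K\log T/T+T^{-\kappa/(2\kappa-2)})$ for $\kappa>2$.*

To do better for Lipschitz criteria, set

$$g=K^{1/3}M^{2/3},\qquad m=\lceil g/K\rceil,\qquad t_0=T-\lfloor g^2\rfloor.$$

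When $g\le\sqrt T/2$, the **late correction policy** runs as follows.

1. *Explore.* Pull each arm $m$ times. Let $\hat\imath$ maximize $U(\hat F_m^{(i)})$.
2. *Wait.* Pull $\hat\imath$ until it has $t_0$ pulls.
3. *Plan.* For $k=1,\dots,Km$, let $\Phi_k(n)$ be the mixture of the arms' current empirical distributions with weights $n/T$. Let $n^k$ maximize $U(\Phi_k(n))$ over allocations with $n_{\hat\imath}\ge t_0$. Pull one arm $i\ne\hat\imath$, chosen with probability $q_i^k=n_i^k/(T-n_{\hat\imath}^k)$, or uniformly if the denominator is zero.
4. *Correct.* Draw $J$ uniformly from $\{1,\dots,Km\}$. In each remaining round, pull an arm $i$ that has fewer than $n_i^J$ pulls.

**Theorem 2 (Late correction regret).** *Let $U$ be Lipschitz, let Assumptions 1 and 2 hold, and let $g\le\sqrt T/2$. The late correction policy satisfies*
$$R_\pi(T)\le\mathbf E\max_nU(H(n))-\mathbf E\,U(\hat F^\pi_T)\le\frac{Cg}T=CK^{1/3}T^{-\frac{\kappa+1}{3\kappa}}.$$

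**Proof sketch.** (Full details are in Appendix B.) The learner cannot separate the best arm's law from its fluctuation. It does not need to, because $U$ sees only their sum, which is observed. After multiplying by $T$, three errors remain. The unseen rewards of the best arm cost $\sqrt{T-t_0}$, exploration costs $Km$, and planning $O(M)$ pulls from estimates costs $M/\sqrt m$. Each is $O(g)$. The third phase samples the arms on which the plan relies, which avoids a union bound over arms.

### 4.3 Lower Bounds

**Theorem 3 (Minimax lower bounds).** *For $A\ge A_0(\kappa)$, the minimax regret is at least:*

*(a) $c\min\{K^{1/3}T^{-(\kappa+1)/(3\kappa)},T^{-1/2}\}$ for Lipschitz criteria;*

*(b) $cT^{-1/2}$ for stable criteria;*

*(c) $cK\log T/T$ for smooth criteria, and also $cT^{-\kappa/(2\kappa-2)}$ if $\kappa>2$.*

**Proof sketch.** (Full details are in Appendix C.) For (a), we give $U$ one peak for each inferior arm, at distance about $T^{-1/2}$ from $\mathcal D^\Delta$. Reaching peak $i$ takes a favorable fluctuation of arm 1 and about $M$ pulls of arm $i$. The peak is worth a positive or negative multiple of $g/T$, according to a perturbation of size $g/M$ in that arm. Finding a positive peak takes about $K(M/g)^2=g$ pulls, and these are costly if there is none.

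The hard instances in this proof depend on $T$. The next result shows that the exponent persists when both the criterion and the instance are fixed.

**Theorem 4 (Fixed instances).** *Let $1\le\kappa\le2$ and $A\ge A_0(\kappa)$. There are a Lipschitz criterion and two-armed instances $\nu_\theta$, $|\theta|\le1/4$, satisfying Assumptions 1 and 2, such that for every sequence of policies $(\pi_T)$,*
$$\limsup_{T\to\infty}\,T^{\frac{\kappa+1}{3\kappa}}R_{\pi_T}(T)>0\quad\text{on }\nu_\theta,\text{ for Lebesgue-almost every }\theta.$$

### 4.4 Minimax Regret

**Theorem 5 (Minimax rates).** *For $A\ge A_0(\kappa)$ and under (2), the minimax regret of each class lies between $c$ and $C$ times its entry in Table 1.*

**Proof.** Theorem 3 gives the lower bounds. Theorem 2 gives the Lipschitz upper bound when $g\le\sqrt T/2$. Theorem 1 gives all the others, since Lipschitz criteria are stable. ∎

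## 5 Illustrative Examples

Let the rewards lie in $[0,1]$.

**Distortion criteria.** If $w$ is Lipschitz, then $U(F)=\int_0^1w(1-F(x))\,dx$ is Lipschitz in the supremum norm. Assumption 1 follows from the inequality $\mathbb P(\|\hat F_j-F\|_\infty\ge x)\le2e^{-2jx^2}$ (Massart, 1990). This covers trimmed means, upper tail means, and Lipschitz probability weights that are neither convex nor concave.

**Nonsmooth composite criteria.** A Lipschitz function of finitely many bounded linear criteria is Lipschitz in the seminorm that they define. Assumption 1 follows from Hoeffding's inequality. This covers maxima, minima and hinge penalties.

In both families, Theorem 2 gives regret $O(K^{1/3}T^{-2/3})$ on every instance that satisfies Assumption 2 with $\kappa=1$.

## 6 Limitations

**Worst case criteria.** The rates concern classes of criteria, and a particular criterion may be easier. Our hard Lipschitz criteria are not quasiconvex, so they give no lower bound for CVaR or VaR.

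**Parameters.** We do not track the dependence on $A$, and we do not treat $K$ outside (2).

**Computation.** The planning phase maximizes $U$ over allocations. Enumeration takes a number of evaluations that is polynomial in $T$ for fixed $K$, but exponential in $K$.

## 7 Open Problems and Future Directions

Criteria with a Hölder continuous derivative should interpolate between the last two rows of Table 1, and their rates remain to be determined. The late correction policy uses $\kappa$, and we do not know the cost of adapting to it. It would also be useful to characterize the piecewise linear criteria that are as hard as (1).

## Appendix A: Proofs of Section 4.1

**Proof of Lemma 1.** For partial sums $S_j$ of independent vectors, the Lévy–Ottaviani inequality states that
$$\mathbb P\Big(\max_{j\le t}\|S_j\|>3u\Big)\le3\max_{j\le t}\mathbb P(\|S_j\|>u)$$
(Kwapień and Woyczyński, 1992, Section 1.1). Its proof uses only independence and the triangle inequality, so it applies to seminorms. By Assumption 1,
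$$\mathbb P\Big(\max_{j\le t}\|Z_i(j)\|>u\Big)\le6e^{-u^2/(9At)}.$$
Integrating gives the first claim of (a).

Suppose that $\|Z_i(j)\|>u+\lambda j$, and let $k\ge0$ be the least integer with $j\le2^ku/\lambda$. Then $\|Z_i(j)\|>2^{k-1}u$. Hence
$$\mathbb P(W_i(\lambda)>u)\le\min\Big\{1,\ \sum_{k\ge0}6e^{-2^k\lambda u/(36A)}\Big\}\le Ce^{-c\lambda u}.$$

For (b), every allocation satisfies $T\Xi(n)\le\lambda T+\sum_iW_i(\lambda)$. Take $\lambda=\sqrt{K/T}$ and apply Minkowski's inequality.

For (c), let $\lambda_0=\sqrt T/(4A^2M)$ and
$$\xi=T^{-1/2}\Big(2\max_{j\le T}\|Z_1(j)\|+\sum_{i\ge2}W_i(\lambda_0)\Big).$$
Then $T\Xi(n)\le\sqrt T\xi+\lambda_0N(n)$, which is the stated bound. By (2), $KM\le T$, so $K/\lambda_0\le4A^2\sqrt T$. The moments of $\xi$ are therefore bounded by (a). ∎

## Appendix B: Proofs of Section 4.2

**Proof of Theorem 1.** For a policy with final allocation $\tau$, write $\Xi=\Xi(\tau)$, $x=x(\tau)$ and $\varepsilon=N(\tau)/T$. Since $\|F_{\tau/T}-F^{(1)}\|\le A\varepsilon$, stability gives $U(F_{\tau/T})\ge U^*-C\varepsilon$. For $U$-UCB we have $\mathbf E\varepsilon\le CK\log T/T\le CT^{-1/2}$, and so $\mathbf Ex\le C$.

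*Stable criteria.* By Lemma 1(c),
$$\sqrt T\,|U(H(\tau))-U(F_{\tau/T})|\le A\xi+\frac{x}{4A}+A\sqrt T\,\Xi^A.$$
The last term has bounded expectation by Lemma 1(b), because $A\ge2$ and $K\le\sqrt T$. By (3) and $x/4-x^\kappa\le1$, every policy has expected score at most $U^*+CT^{-1/2}$. The same display shows that $U$-UCB has expected score at least $U^*-CT^{-1/2}$.

*Smooth criteria.* Let $F,F'\in\mathcal D^\Delta$ be at distance $d$, and let $\|h\|=t>0$. Expand $U(F+h)$ at $F$, and expand both $U(F+h)$ and $U(F)$ at $F'$. This gives
$$|(\partial U(F)-\partial U(F'))h|\le A\big(t^2+(t+d)^2+d^2\big).$$
Dividing by $t$ and letting $t\downarrow d$ shows that $\|\partial U(F)-\partial U(F')\|\le6Ad$.

The real random walk $\partial U(F^{(1)})Z_i(j)$ has expected absolute value $O(\sqrt j)$, so its steps are centered. By optional stopping, $\partial U(F^{(1)})(H(\tau)-F_{\tau/T})$ has mean zero. Subtracting this term, as CMZ do, yields
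$$\big|\mathbf E\,U(H(\tau))-\mathbf E\,U(F_{\tau/T})\big|\le A\,\mathbf E\Xi^2+6A^2\,\mathbf E[\varepsilon\Xi].$$
Since $\varepsilon\Xi\le\varepsilon+\Xi^2$, the expected score of $U$-UCB is at least $U^*-CK\log T/T$. The expected score of any policy is at most
$$U^*+CK/T+\mathbf E\big[6A^2\varepsilon\Xi-\varepsilon^\kappa/A\big].$$

If $\kappa\le2$, then $\varepsilon^\kappa\ge\varepsilon^2$. The bracket is then at most $C\Xi^2$, whose mean is at most $CK/T$.

If $\kappa>2$, use $\Xi\le\xi/\sqrt T+\lambda_0\varepsilon$. By Young's inequality, the bracket is at most
$$C(\xi/\sqrt T)^{\kappa/(\kappa-1)}+C\lambda_0^{\kappa/(\kappa-2)}.$$
We have $\lambda_0\le T^{-(\kappa-1)/(2\kappa)}$ and $\frac{\kappa-1}{\kappa-2}>\frac\kappa{\kappa-1}$, so the mean is at most $CT^{-\kappa/(2\kappa-2)}$. ∎

**Proof of Theorem 2.** Put $\mu=m^{-1/2}$. From (2) and $M\ge\sqrt T$,
$$m\ge\log^{4/3}T,\qquad Km\le2g,\qquad \mu M\le g,\qquad g^2/M\ge T^{1/6},\qquad t_0\ge3T/4.\tag{4}$$
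The first three phases take at most $t_0+2Km\le T$ rounds. In the last phase an eligible arm always exists, because $\sum_in_i^J=T$.

Until Step 4, we analyze the policy with $\hat\imath$ replaced by the true best arm 1. Define
$$\mathcal A=\{n:n_1\ge t_0\},\qquad \Phi(n)=\frac1T\Big(n_1\hat F_{t_0}^{(1)}+\sum_{i\ge2}n_iF^{(i)}\Big).$$
Let $n^\circ$ maximize $U(H(n))$ over all allocations, and let $n^\dagger$ maximize $U(\Phi(n))$ over $\mathcal A$. Ties are broken by a fixed rule, so $n^\dagger$ depends only on the rewards of arm 1.

*Step 1: the error of the plan.* For $i\ge2$, let $e_i^k$ be the distance from $F^{(i)}$ to its estimate in $\Phi_k$. If that estimate uses $j\ge m$ samples, then
$$e_i^k\le\mu+W_i(\mu)/j\le\bar e_i:=\mu+W_i(\mu)/m,\qquad \mathbf E\bar e_i\le C\mu.$$
Let $\rho=\sum_{i\ge2}q_i^Je_i^J$, so that $T\|\Phi_J(n^J)-\Phi(n^J)\|\le\rho N(n^J)$.

Let $I_k$ be the arm pulled at planning step $k$. Its conditional law is $q^k$. Each pair consisting of a pulled arm and its current sample size occurs at most once. For $r\ge2$, Jensen's inequality and Lemma 1(a) therefore give
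$$\mathbf E\rho^r\le\frac1{Km}\mathbf E\sum_k(e^k_{I_k})^r\le2^r\mu^r+\frac{2^r}{Km}\sum_{i\ge2}\mathbf EW_i(\mu)^r\sum_{j\ge m}j^{-r}\le C_r\mu^r.\tag{5}$$

*Step 2: localization.* We claim that $x(n^\circ)$, $x(n^\dagger)$ and $x(n^J)$ have $r$th moments at most $C_r$, for every $r$.

Let $(\Psi,n)$ be one of $(H,n^\circ)$, $(\Phi,n^\dagger)$ and $(\Phi_J,n^J)$, and write $x=x(n)$. Then
$$\sqrt T\,\|\Psi(n)-F_{n/T}\|\le\xi+ax,$$
where $a$ equals $1/(4A^2)$, $0$ and $\rho M/\sqrt T$, respectively. The allocation $(T,0,\dots,0)$ is feasible, and its image under $\Psi$ is within $\xi/\sqrt T$ of $F^{(1)}$. Comparing it with the maximizer $n$ and using (3) gives
$$x^\kappa\le A^2(2\xi+ax).$$

If $\kappa>1$, then $x\le(4A^2\xi)^{1/\kappa}+(2A^2a)^{1/(\kappa-1)}$. The moments of $a$ are bounded, by (5) and $\mu M\le g\le\sqrt T$. This proves the claim for $\kappa>1$.

If $\kappa=1$, put $\lambda=1/(4A^2)$. Then $x\le4A^2\xi$ unless $a>2\lambda$. That exception can occur only in the third case, where $a=\rho$. It forces $W_i(\lambda)>\lambda m$ for some $i$, which has probability at most $CKe^{-cm}$. By (4), this is smaller than every power of $1/T$. Since $x\le T$ always, the claim follows.

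*Step 3: comparison.* For $n\in\mathcal A$ we have $T\|H(n)-\Phi(n)\|\le Q+\mu N(n)$, where
$$Q=\max_{t_0\le j\le T}\|Z_1(j)-Z_1(t_0)\|+\frac{g^2}{t_0}\|Z_1(t_0)\|+\sum_{i\ge2}W_i(\mu).$$
Lemma 1(a) gives $\mathbf EQ\le C(g+g^2/\sqrt T+K\sqrt m)\le Cg$.

Before the last phase, arm 1 has $t_0\le n_1^J$ pulls and the other arms have at most $2Km$ in total. Hence the final allocation $\tau$ lies in $\mathcal A$ and satisfies
$$\|\tau-n^J\|_1=2\sum_i(\tau_i-n_i^J)_+\le8g.$$
It follows that $T\|\Phi(\tau)-\Phi(n^J)\|\le8g(A+\xi)$.

On the event $n^\circ\in\mathcal A$, consider the chain
$$H(n^\circ),\ \ \Phi(n^\circ),\ \ \Phi(n^\dagger),\ \ \Phi_J(n^\dagger),\ \ \Phi_J(n^J),\ \ \Phi(n^J),\ \ \Phi(\tau),\ \ H(\tau).$$
By optimality, $U$ does not decrease on the second and fourth links. Applying the Lipschitz bound to the other five gives
$$\begin{aligned}\frac TA\big(U(H(n^\circ))-U(H(\tau))\big)\le{}&2Q+\mu N(n^\circ)+\sum_{i\ge2}n_i^\dagger\bar e_i+\rho N(n^J)\\&+8g(A+\xi)+\mu\big(N(n^J)+8g\big).\end{aligned}$$
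Each term on the right is nonnegative and has expectation at most $Cg$, by Step 2 and $\mu M\le g$. For the sum we use that $n^\dagger$ is independent of $(\bar e_i)_{i\ge2}$. For $\rho N(n^J)$ we use Cauchy–Schwarz and (5).

*Step 4: exceptional events.* If $n^\circ\notin\mathcal A$, then $x(n^\circ)\ge T^{1/6}$. By Step 2 with $r=12$, this has probability at most $CT^{-2}$. If $\hat\imath\ne1$, then $\|\hat F_m^{(i)}-F^{(i)}\|\ge1/(2A^2)$ for some $i$. This has probability at most $2Ke^{-cm}\le CT^{-2}$. When $\hat\imath=1$, the actual policy coincides with the one analyzed above.

Any two values of $U(H(\cdot))$ differ by at most $A(A+2\max_n\Xi(n))$, which has bounded second moment. By Cauchy–Schwarz, the exceptional events contribute at most $C/T$. ∎

## Appendix C: Proofs of Section 4.3

**Standard tools.** We use three facts (Lattimore and Szepesvári, 2020, Chapters 14–15). Let $P$ and $P'$ be the laws of the history of one policy on two instances, up to a bounded stopping time, and let $E$ be an event.

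- $\mathrm{KL}(P\|P')$ is the sum of the arms' divergences, weighted by their expected pull counts under $P$.
- Pinsker's inequality: $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- The Bretagnolle–Huber inequality: $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

The chi-square bound shows that two sign variables with means $\theta,\theta'\in[-\frac12,\frac12]$ have divergence at most $\frac43(\theta-\theta')^2$.

**The instances.** Fix $2K$ distinct points $a_i^\pm\in[0,1]$. Let $L$ be the signed measures on these points with the $\ell_1$ norm, and let $\mathcal D$ be the probability measures. Arm $i$ pays $a_i^\pm$ with probabilities $(1\pm\theta_i)/2$, and always $\theta_1=0$. Assumption 1 holds by Hoeffding's inequality. Define the linear functionals
$$p_i=F(\{a_i^+\})+F(\{a_i^-\}),\qquad y_i=F(\{a_i^+\})-F(\{a_i^-\}),$$
$$z=y_1,\qquad\varepsilon=\sum_{i\ge2}p_i,\qquad y=\sum_{i\ge2}y_i.$$
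Each is 1-Lipschitz, and $z=0$ on $\mathcal D^\Delta$. Let $Y_i(j)$ be the sum of the first $j$ signs of arm $i$, and let $N=T-\tau_1$. At $\hat F_T^\pi$ we have $Tp_i=\tau_i$, $Ty_i=Y_i(\tau_i)$ and $T\varepsilon=N$. All $o(\cdot)$ terms below are uniform over policies, over the instances considered, and over $K$ in (2).

### C.1 Lipschitz criteria

Set
$$n_0=\lfloor M\rfloor,\qquad\Gamma=\tfrac1{100}\min\{K^{1/3}n_0^{2/3},\sqrt T\},\qquad\delta=2\pi\Gamma/n_0.$$
For large $T$ we have $\Gamma\le n_0/99$ and $\delta\le1/15$. Also, $\Gamma^2/n_0$ grows at least as a positive power of $T$. For $i\ge2$, define
$$B_i=\frac1T\Big[\Gamma\cos\frac{Ty_i}{2\Gamma}-|Tp_i-n_0|-T(\varepsilon-p_i)-2(\sqrt T-Tz)_+\Big],$$
and let
$$U_T=\max\{-\varepsilon,B_2,\dots,B_K\}.$$

This criterion is 5-Lipschitz. On $\mathcal D^\Delta$, since $(n_0/T)^\kappa\le T^{-1/2}$,
$$B_i\le-T^{-1/2}-|\varepsilon-n_0/T|\le-2^{1-\kappa}\varepsilon^\kappa.$$
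Thus $U_T(F^{(1)})=0$, and Assumption 2 holds for every choice of $\theta_2,\dots,\theta_K$.

**Lemma 2 (Hidden peak).** *Let $|\alpha|\le1/4$ satisfy $\cos(\pi\alpha/\delta)\le-3/4$. Let $\nu_1$ have $\theta_2=\dots=\theta_K=\alpha$. For $i\ge2$, obtain $\nu_i$ by changing $\theta_i$ to $\alpha+\delta$. Suppose that, on these instances and for every policy,*
$$\mathbf E\,U_T(\hat F^\pi_T)\le\mathbf E\,U(\hat F^\pi_T)\le\mathbf E\max\{U_T(\hat F^\pi_T),-\Gamma/T\}+3/T.\tag{6}$$
*Then, for large $T$, every policy has regret under $U$ at least $\Gamma/(100T)$ on one of $\nu_1,\dots,\nu_K$.*

**Proof.** Suppose that some policy has smaller regret on all of them. Write
$$V=\max\{TU_T(\hat F_T^\pi),-\Gamma\},\qquad h=\lfloor\Gamma/2\rfloor,\qquad \beta_i=\Gamma\cos\frac{Y_i(n_0)}{2\Gamma}.$$
Always $V\le\Gamma$. Since $|Y_i(\tau_i)-Y_i(n_0)|\le|\tau_i-n_0|$, every sample path satisfies
$$TB_i(\hat F^\pi_T)\le\beta_i-|\tau_i-n_0|/2.\tag{7}$$

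Let $\mathcal E$ be the event that $|Y_i(n_0)-\theta_in_0|\le\Gamma/2$ for all $i\ge2$. By Hoeffding's inequality, its complement has probability at most $2Ke^{-\Gamma^2/(8n_0)}=o(1)$. On $\mathcal E$, the variable $\beta_i$ is within $\Gamma/4$ of $\Gamma\cos(\pi\theta_i/\delta)$. So $\beta_i\le-\Gamma/2$ if $\theta_i=\alpha$, and $\beta_i\ge\Gamma/2$ if $\theta_i=\alpha+\delta$.

*The instance $\nu_1$.* Always pulling arm 1 has expected score at least zero. By (7), the learner has $V\le-\min\{N,h\}$ on $\mathcal E$. Hence $TR_\pi(T)\ge h\,\mathbb P_1(N\ge h)-o(\Gamma)$, and so
$$\mathbb P_1(N\ge h)\le\tfrac1{50}+o(1).$$

*The instance $\nu_i$, $i\ge2$.* Consider the policy that first pulls arm 1 for $T-n_0$ rounds. It finishes with arm $i$ if $Y_1(T-n_0)\ge\sqrt T$, and with arm 1 otherwise. In the first case $TU_T\ge\beta_i$, and in the second $TU_T\ge0$. The first case is independent of $\beta_i$. Since $n_0=o(T)$, its probability tends to $\mathbb P(\mathcal N(0,1)\ge1)>1/7$. The oracle's expected score is therefore at least $\Gamma/(14T)$ for large $T$.

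By (7), the learner has $V\le0$ whenever $N<h$. Hence $TR_\pi(T)\ge\Gamma/14-\Gamma\,\mathbb P_i(N\ge h)-3$, and so
$$\mathbb P_i(N\ge h)\ge\tfrac1{14}-\tfrac1{100}-o(1).$$

*Change of measure.* For large $T$, the two probabilities differ by more than $1/25$, for every $i\ge2$. Stop the history at the $h$th pull outside arm 1, or at time $T$ if there is none. The stopped history determines whether $N\ge h$. Averaging over arms as in Auer et al. (2002), some $i\ge2$ has expected stopped pull count at most $h/(K-1)\le\Gamma/K$ under $\nu_1$. For this $i$, the divergence of the stopped histories is at most
$$\frac43\delta^2\frac\Gamma K=\frac{16\pi^2}3\cdot\frac{\Gamma^3}{Kn_0^2}<10^{-4}.$$
By Pinsker's inequality, the probabilities differ by less than $1/100$. This is a contradiction. ∎

**Proof of Theorem 3(a).** Apply Lemma 2 with $U=U_T$ and $\alpha=-\delta$. ∎

**Proof of Theorem 4.** Let $K=2$ and $\theta_2=\theta$. For horizons $T_1<T_2<\cdots$, let $B^j$, $n_{0,j}$, $\Gamma_j$ and $\delta_j$ be the objects $B_2$, $n_0$, $\Gamma$ and $\delta$ built for $T_j$. Choose $T_1$ large, and let the horizons grow so fast that
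$$2n_{0,l}/T_l\le1/T_j\quad(l>j),\qquad e^{-T_j/(8T_{j-1})}\le1/T_j\quad(j\ge2).$$
Put $U=\max\{-\varepsilon,\sup_jB^j\}\le1$. Suprema preserve the Lipschitz bound and the gap bound.

We check (6) at $T=T_j$. The left inequality is immediate. For $l>j$,
$$B^l\le-\varepsilon+2n_{0,l}/T_l\le-\varepsilon+1/T_j.$$
By Hoeffding's maximal inequality, $z(\hat F^\pi_{T_j})\le T_{j-1}^{-1/2}/2$ outside an event of probability at most $1/T_j$. When this bound holds, every $l<j$ satisfies $B^l\le-T_l^{-1/2}/2\le-\Gamma_j/T_j$. The exceptional event contributes at most $2/T_j$. This proves (6).

Let $E_j$ be the set of $\theta$ on which $\pi_{T_j}$ has regret at least $\Gamma_j/(100T_j)$. It is measurable, since the regret is continuous in $\theta$. Fix an interval $I\subset[-\frac14,\frac14]$. Since $\delta_j\to0$, the measure of
$$\{\alpha:\ \alpha\in I,\ \alpha+\delta_j\in I,\ \cos(\pi\alpha/\delta_j)\le-3/4\}$$
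tends to $|I|\arccos(3/4)/\pi>|I|/5$. For each such $\alpha$, Lemma 2 puts $\alpha$ or $\alpha+\delta_j$ in $E_j$. Hence $|E_j\cap I|\ge|I|/10$ for large $j$.

By the reverse Fatou lemma, $\limsup_jE_j$ fills at least a tenth of every such interval. By the Lebesgue density theorem, it has full measure in $[-\frac14,\frac14]$. Finally, $\Gamma_j/T_j\ge cT_j^{-(\kappa+1)/(3\kappa)}$ for $\kappa\le2$. ∎

### C.2 Stable criteria

**Proof of Theorem 3(b).** Let $U=-\varepsilon+|z|\operatorname{sgn}(y)$, with $\operatorname{sgn}(0)=0$. Since $z=0$ on $\mathcal D^\Delta$, this criterion is stable. It has a gap of order 1, and hence of every order. Consider the two instances with $\theta_2=\dots=\theta_K=\sigma$, for $\sigma=\pm1$. On every path,
$$TU(\hat F_T^\pi)=-N+\sigma|Y_1(T-N)|\mathbf 1\{N\ge1\}\le\sigma|Y_1(T)|\mathbf 1\{N\ge1\}.$$
The event $N\ge1$ is determined by the rewards of arm 1 and the policy's randomization, in the same way on both instances. So the learner's two expected scores have a nonpositive sum.

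The oracle obtains at least zero for $\sigma=-1$. For $\sigma=1$, pulling arm 2 exactly once and arm 1 otherwise gives $(\mathbf E|Y_1(T-1)|-1)/T\ge cT^{-1/2}$. ∎

### C.3 Smooth criteria

**Proof of Theorem 3(c).** The first bound is the classical one, and we include its proof. Take $U$ to be the mean, with seminorm $|\int x\,dF|$. Let $\nu_1$ have Bernoulli arms with means $(\frac12,\frac14,\dots,\frac14)$. For $i\ge2$, let $\nu_i$ raise the mean of arm $i$ to $\frac34$. By the Bretagnolle–Huber inequality for the event $\{\tau_1\le T/2\}$, the regrets on $\nu_1$ and $\nu_i$ sum to at least $\frac1{16}e^{-\mathbf E_1\tau_i}$. Either some regret exceeds $T^{-1/2}\ge K\log T/T$, or $\mathbf E_1\tau_i\ge\log(\sqrt T/32)$ for all $i\ge2$. In the second case, the regret on $\nu_1$ is at least $cK\log T/T$.

Now let $\kappa>2$ and return to the two-point arms. Let $f(\varepsilon)=\varepsilon^\kappa$ on $[0,1]$, extended affinely to a $C^1$ function on $\mathbb R$, and set
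$$U=z\varepsilon-f(\varepsilon)+y.$$
This criterion is smooth. If $\theta_2=\dots=\theta_K=\theta\le0$, then $U\le-\varepsilon^\kappa$ on $\mathcal D^\Delta$, so Assumption 2 holds.

Put $\eta=T^{-1/(2\kappa-2)}$, so that $\eta^\kappa=\eta/\sqrt T$ is the claimed rate. Let $u=N/(\eta T)$ and $\zeta=T^{-1/2}\max_{j\le T}|Y_1(j)|$. The moments of $\zeta$ are bounded. By Wald's identity, every policy satisfies
$$\begin{aligned}\mathbf E\,U(\hat F_T^\pi)&\le\eta^\kappa\,\mathbf E[\zeta u-u^\kappa]+\theta\eta\,\mathbf Eu\\&\le\eta^\kappa\,\mathbf E\min\{\zeta u,\zeta^{\kappa/(\kappa-1)}\}+\theta\eta\,\mathbf Eu.\end{aligned}\tag{8}$$

First take $\theta=-(\eta T)^{-1/2}$, so that $\theta\eta=-\eta^{\kappa-1/2}$. If the regret here exceeds $\eta^\kappa$, we are done. Otherwise, since always pulling arm 1 scores zero, (8) forces $\mathbf Eu\le C\sqrt\eta$. The divergence from this instance to the one with $\theta=0$ is then at most
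$$\tfrac43\theta^2\,\mathbf EN=\tfrac43\mathbf Eu=o(1).$$
By Pinsker's inequality, $u\to0$ in probability under $\theta=0$ as well. By (8) and uniform integrability, the learner's expected score there is at most $o(\eta^\kappa)$.

Under $\theta=0$, consider the policy that pulls arm 1 for $t=T-\lfloor\eta T\rfloor$ rounds. It finishes with arm 2 if $Y_1(t)\ge2\sqrt T$, and with arm 1 otherwise. The first case has probability bounded below, and it gives $z\varepsilon-\varepsilon^\kappa\ge(1-o(1))\eta^\kappa$. The second case scores zero. Since $\mathbf Ey=0$, the oracle obtains at least $c\eta^\kappa$. ∎

## Appendix D: Details of Section 2

For a distribution on the four reward values, put
$$\varepsilon=F(\{\tfrac58,\tfrac78\}),\qquad z=F(\{1\})-F(\{0\}),\qquad y=F(\{\tfrac78\})-F(\{\tfrac58\}).$$
For every $v$, the average of the best half is at most $v+2\int(x-v)_+\,dF$. The choices $v=0$ and $v=5/8$ give the bounds
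$$1+\frac z2+\frac y4+\frac{\varepsilon+z}2\qquad\text{and}\qquad1+\frac z2+\frac y4-\frac{\varepsilon+z}8.$$
Both are exact when $\varepsilon+z=0$, because then half the mass is at zero. The second rule in (1) equals $1+z/2-\varepsilon/2$. Since $|y|\le\varepsilon$,
$$U(F)\le1+\frac z2+\frac y4-\frac18\min\{\varepsilon,|\varepsilon+z|\},\tag{9}$$
with equality when the minimum vanishes. On mixtures, $z=0$ and $y=\theta\varepsilon$. This gives the linear gap stated in Section 2.

**Proof of Proposition 1.** Let $Y(j)$ be the number of ones minus the number of zeros among the first $j$ rewards of arm 1. Put
$$N=\tau_2,\qquad s=(-Y(T))_+,\qquad d=\min\{N,|N-s|\}=\min\{N,|N+Y(T)|\}.$$
Apply Lemma 1(a) to the reversed walk, with $\lambda=T^{-1/4}$. This gives $|Y(T)-Y(T-N)|\le\lambda N+W$ for a variable $W$ with $\mathbf EW\le CT^{1/4}$. Also, $N\le s+d$ and $\mathbf Es\le\sqrt T$. Wald's identity gives $\mathbf Ez=0$ and $T\,\mathbf Ey=\theta\,\mathbf EN$. So by (9), for large $T$, every policy satisfies
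$$T\big(\mathbf E\,U(\hat F_T^\pi)-1\big)\le\mathbf E[\theta N/4-d/10]+CT^{1/4}.\tag{10}$$

Always pulling arm 1 makes the left side zero. Next consider switching to arm 2 when the number of zeros reaches $T/2$. This number is reached by time $T$ exactly when $Y(T)\le0$, and in that case $N=-Y(T-N)$. So (9) holds with equality, and optional stopping gives $\mathbf EN=\mathbf Es$. For this policy, the left side of (10) equals $\theta\,\mathbf Es/4$.

Comparing with these two policies gives $TR_\pi(T)\ge\mathbf E\ell-CT^{1/4}$, where
$$\ell=\begin{cases}\theta(s-N)/4+d/10,&\theta>0,\\ |\theta|N/4+d/10,&\theta<0.\end{cases}$$
We have $d=N$ if $N\le s/2$, and $d=|N-s|$ otherwise. This yields two sets of bounds, and in particular $\ell\ge0$.

- For $\theta>0$, we have $\ell\ge\theta s/4$ if $N\le s/2$, and $\ell\ge|N-s|/30$ otherwise.
- For $\theta<0$, we have $\ell\ge\min\{N/10,|\theta|s/4\}$.

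*Part 1.* Let $h=\lfloor T^{1/3}\rfloor$ and $\mathcal B=\{s\ge2\sqrt T\}$. The probability of $\mathcal B$ is bounded below. For $\theta=T^{-1/6}/4$, we have $\ell\ge h/10$ on $\mathcal B\cap\{N<h\}$. For $\theta=-T^{-1/6}/4$, the same bound holds on $\mathcal B\cap\{N\ge h\}$.

Given the rewards of arm 1 and the policy's randomization, the event $N\ge h$ is determined by the first $h$ rewards of arm 2. Their laws under the two values of $\theta$ have divergence at most $\frac43h(T^{-1/6}/2)^2\le\frac13$. Their total variation distance is therefore below $\frac12$. So the two regrets sum to at least
$$\frac1T\Big(\frac h{20}\mathbb P(\mathcal B)-CT^{1/4}\Big)\ge cT^{-2/3}.$$

*Part 2.* Let $\theta=1/4$ and follow one policy up to time $2T$. By the central limit theorem, the event $\{Y(T)\le-2\sqrt T,\ Y(2T)\ge0\}$ has probability bounded below. Suppose that it occurs. If arm 2 has at most $\sqrt T$ pulls at time $T$, then $\ell\ge\sqrt T/8$ at horizon $T$. Otherwise it has more than $\sqrt T$ pulls at time $2T$, where $s=0$, so $\ell\ge\sqrt T/30$ at horizon $2T$. Hence
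$$TR_\pi(T)+2TR_\pi(2T)\ge c\sqrt T-CT^{1/4},$$
which proves the claim. ∎
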